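# A Complete Classification of Unambiguous Straight-Line Optimisations on Relaxed Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** A compiler may rewrite a block of atomic operations only if no concurrent context can observe a new behaviour. Tables of sound rewrites are well known, but they do not say whether anything is missing. We classify the valid transformations between straight-line blocks in a fragment of C++20 with relaxed, release and acquire accesses, read-modify-writes, and release, acquire and sequentially consistent fences. Local computation is uninterpreted, and the transformation must be *unambiguous*: every value the source loads is live, and the source neither writes the same value to a variable twice nor writes back a value loaded from it. Such a transformation is valid exactly when it satisfies a syntactic criterion that can be checked in polynomial time. For release-acquire blocks we turn the criterion into a complete table of rules. The table includes a fence elimination of unbounded width, and we prove that no finite table suffices. Without unambiguity, validity is coNP-hard even for loads and stores on one variable.

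## 1 Introduction

*Context and objectives.* A peephole optimisation replaces one block of code by another without inspecting the rest of the program. It is valid if no context, including one with other threads, gains a behaviour from the replacement. On a relaxed memory model it is hard to tell which replacements qualify. Compiler writers consult tables of sound reorderings and mergers of adjacent instructions [12, 18]. A table gives no verdict on a transformation that it fails to derive.

Dodds, Batty and Gotsman [6] addressed the problem semantically, for a model without relaxed accesses. Their fully abstract denotation characterises validity, but it ranges over infinitely many contexts. Their finite denotation is incomplete, and the tool built on it, Stellite, can need hours for a block of two instructions. We take up the question behind both the tables and the tool: *which optimisations are the valid ones?*

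*Approach.* We work with straight-line blocks whose local computation is uninterpreted, so an optimisation cannot rely on laws of arithmetic. We also ask that values identify the instructions that produce them, a condition we call *unambiguity*. It holds whenever the source keeps its loaded values live and stores unrelated expressions, which is how the published reordering and merging rules are stated. It also holds for 21 of the 23 experiments in [6].

A single test context forces any valid unambiguous transformation to be a *folding*, in which each access of the target implements a run of same-variable accesses of the source. Five further tests force the folding to preserve five relations between pairs of accesses. We then show that no context can detect anything more.

*Contributions.* For straight-line blocks with uninterpreted computation, in the model of §2, we prove the following.

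- An unambiguous transformation is valid if and only if it has an order-preserving folding (Theorems 1 and 2). Its validity is therefore decidable in polynomial time, with a linear-size litmus test as the counterexample (Corollary 3).
- Five rule schemes generate every valid unambiguous transformation of release-acquire blocks (Theorem 5). Four are of familiar kinds. The fifth removes a fence, and we have not found it in the literature.
- No finite table of valid rules is complete, even for unambiguous release-acquire transformations (Theorem 6).
- Without unambiguity, validity is coNP-hard (Theorem 7).

To our knowledge these are the first completeness results for a syntactic description of optimisations on C/C++ atomics. We do not treat non-atomic or sequentially consistent accesses.

## 2 Language and Memory Model

### 2.1 Language Syntax

*Terms* are built from function symbols, *inputs* and *registers*. A *block* is a sequence of instructions followed by a tuple of terms, its *result*. For a shared variable x, a register a and a term s, the instructions are

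  `a := load(x)`, `store(x,s)`, `a := rmw(x,s)`, `fence_acq`, `fence_rel`, `fence_sc`.

The *update* `a := rmw(x,s)` atomically reads x into a and writes s. Each register is assigned once, and terms mention only registers assigned earlier. The term of an update may also mention the update's own register, but must not be just that register. Ordinary straight-line code takes this form after symbolic evaluation, with the result listing the live local variables. Terms may be stored as shared graphs.

Loads and updates are *reads*, stores and updates are *writes*, and all three are *accesses*. Each read is annotated acquire or relaxed, and each write release or relaxed. An *SC fence*, `fence_sc`, also counts as both an acquire and a release fence. Code is *release-acquire* (RA) if all its reads are acquire, all its writes are release and all its fences are SC.

An *interpretation* gives a set of values, an initial value 0, and a function for each symbol. A *context* C is a loop-free program with one hole. It may use the instructions above, arbitrary constants, conditionals, and sequential and parallel composition. It supplies the inputs of the block and receives the result.

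### 2.2 Executions and Axioms

An *execution* consists of the actions of a complete run of the program, with their values, and four relations:

- the program order sb, in which a relaxed initial store to each variable precedes all other actions;
- reads-from rf, which gives each read one write of the same variable and value;
- the modification order mo, which totally orders the writes to each variable;
- a total order sc on the SC fences.

We write p sw q (*synchronises with*) if there are a write w and a read r with w rf⁺ r such that both of the following hold:

- p = w and w is a release write, or p is a release fence with p sb w;
- q = r and r is an acquire read, or q is an acquire fence with r sb q.

We call w and r the *witnesses* of the edge. Happens-before is hb = (sb ∪ sw ∪ sc)⁺, and hb? is its reflexive closure.

The *rank* τ(w) of a write is its position in mo. A load that reads from w has rank τ(w) + ½. An execution is *consistent* if it satisfies three axioms.

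- ACYCLICITY: sb ∪ rf ∪ sc is acyclic. Hence so is hb.
- ATOMICITY: each update reads from its immediate mo-predecessor.
- COHERENCE: if a hb b and both access the same variable, then τ(a) ≤ τ(b).

In a consistent execution, w rf⁺ r implies τ(w) < τ(r).

### 2.3 Observation and Transformation

The *outcome* of an execution of C(B) consists of the context's actions with their values, and the value of B's result. A transformation S ⇝ T has a *source* block S and a *target* block T with results of equal length. It is *valid* if, for every interpretation and context C, every outcome of a consistent execution of C(T) is also an outcome of a consistent execution of C(S). A transformation of RA blocks is *RA-valid* if this holds for RA contexts.

Validity is transitive. It is also preserved when both blocks are placed in the same larger block, because the surrounding code can be counted as context.

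### 2.4 Differences from Other Models

Our axioms follow RC20 [13]. This is RC11 [12] with the release sequences of C++20, without sequentially consistent accesses, and with SC fences that act as updates of a hidden variable [10]. The RA fragment corresponds to the atomic part of the model of [6], with three differences. We use single-step updates in place of LL-SC, we quantify over interpretations instead of fixing a finite set of values, and we observe values but not hb.

## 3 A Criterion for Validity

We write term(w) for the term of a write and reg(r) for the register of a read. The order < on the instructions of a block is program order.

### 3.1 Unambiguous Transformations

A transformation S ⇝ T is *unambiguous* if it satisfies two conditions.

**(U1)** Every register of S is a component of S's result.

Let θ map each register of S to the corresponding component of T's result, taking the first if there are several.

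**(U2)** For each variable x, the terms θ(term(w)) of S's writes w to x are pairwise distinct, and none of them is the register of a read of x in T.

Condition (U2) holds for every target if S's writes to each variable have terms with distinct head symbols, counting inputs as constants.

### 3.2 Foldings

Let φ map the accesses of S to accesses of T. Suppose it preserves variables, and that e < f implies φe ≤ φf whenever e and f access the same variable. The *fibre* of an access t of T is φ⁻¹(t). A read of S is *external* if no write of its fibre precedes it. Otherwise it is *forwarded* from the last such write.

A *folding* is such a map together with a substitution θ on the registers of S, subject to three conditions.

**(F1)** An access t of T is a write exactly when its fibre contains a write. In that case term(t) = θ(term(w)), where w is the last write of the fibre.

**(F2)** If e is external, then φe is a read and θ(reg(e)) = reg(φe). If e is forwarded from w, then θ(reg(e)) = θ(term(w)).

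**(F3)** The result of T is θ applied to the result of S.

For an unambiguous transformation, (F3) makes this θ the substitution of §3.1. An access of T is *used* if its fibre is nonempty. Unused accesses are loads. The terms and result of T mention only the registers of images of external reads.

### 3.3 Ordering Conditions

A fence in a block also acts on reads before the block and on writes after it. To represent these, we *pad* both blocks with a relaxed load `in` at the start and a relaxed store `out` at the end, on two fresh variables. The map φ sends each to itself.

In a padded block, the *acquire point* α(e) of a read e is e itself if e is acquire. Otherwise it is the first acquire fence after e, or +∞ if there is none. Dually, the *release point* ρ(f) of a write f is f itself if f is release. Otherwise it is the last release fence before f, or −∞.

A read of S *imports* if no store of its fibre precedes it. A write of S *exports* if no store of its fibre follows it. Updates do not count as stores here. These are the accesses that a chain of rf edges can connect to other threads. The image of an importing read is a read, and the image of an exporting write is a write.

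A folding is *order-preserving* if the following hold for all accesses e < f of the padded source, where u = φe and v = φf.

| | If, in S, | then, in T, |
|---|---|---|
| DEP | e imports and f exports | u ≤ v |
| ACQ | e imports, the variables differ, and α(e) < f | α(u) < v |
| REL | f exports, the variables differ, and e < ρ(f) | u < ρ(v) |
| CUM | e imports, f exports, and α(e) ≤ ρ(f) | u = v or α(u) ≤ ρ(v) |
| SC | an SC fence lies between e and f, and either e imports, or f exports, or the variables differ | an SC fence lies after u and before v |

The conclusion of SC implies the other four conclusions.

**THEOREM 1 (ADEQUACY)** *A transformation that has an order-preserving folding is valid.*

**THEOREM 2 (COMPLETENESS)** *A valid unambiguous transformation has an order-preserving folding. So does an RA-valid unambiguous transformation of RA blocks.*

We prove Theorem 1 in §A and Theorem 2 in §B.

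### 3.4 Example Transformations

Stellite timed out on two transformations [6]. One introduces an unused load before a load, and the other moves a load above a store to another variable. In each, the evident folding is order-preserving.

Here is a less familiar example. Accesses without annotations are relaxed.

```
store(x,p);                     a := rmw_acq(y,r);
a := rmw_acq_rel(y,q);    ⇝     store(x,p);
b := load_acq(x);               result (a,p)
store(y,r);
result (a,b)
```

Each variable's accesses form one fibre. The load does not import and the update does not export, so the conditions hold and the transformation is valid. Yet no two adjacent source instructions share a variable, and none can be swapped: the three swaps violate REL, ACQ and DEP respectively.

### 3.5 Deciding Validity

**COROLLARY 3 (DECISION PROCEDURE)** *Validity of unambiguous transformations is decidable in polynomial time. An invalid one is refuted by a branch-free context with linearly many instructions.*

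*Proof.* The results determine θ. By (F1) and (U2), each write of T determines the last write of its fibre. Every other source write belongs with the next such write on its variable. By (F2) and (U2), the term θ(reg(e)) determines the fibre of a read e. So there is at most one candidate folding. We check it, and then check the table for each pair of accesses. The refuting contexts are those of §B. □

The criterion also applies to changes of synchronisation in code with loops. Take two flow graphs that differ only in annotations and fences. Each entry-to-exit path gives a transformation, in which we return all registers and let each write store its own constant. Call the change *valid on paths* if all these transformations are valid.

**COROLLARY 4 (FLOW GRAPHS)** *Validity on paths is decidable in polynomial time.*

*Proof.* On each path the only folding is the identity. Guess e and walk forwards. For each of the two versions, record four bits:

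- whether α(e) has been passed;
- whether a release fence has been passed;
- whether one has been passed at or after α(e);
- whether an SC fence has been passed.

These bits and the instructions e and f determine whether (e,f) violates the table. Finding a violation is therefore a reachability problem in a graph of polynomial size. □

## 4 A Complete Table for Release-Acquire

In this section all code is RA, and `fence` means `fence_sc`. Consider the following rules.

- SWAP: `store(x,s); a := load(y)` ⇝ `a := load(y); store(x,s)`, for x ≠ y.
- MERGE: replace adjacent accesses i; j to one variable by a single access, provided it is a legal instruction. It reads exactly when i does, into the same register. It writes exactly when i or j does, using the later term. If j reads, its register is replaced everywhere by term(i) if i writes, and by reg(i) otherwise.
- INTRO: insert a fence, insert a load into a fresh register, or turn `store(x,s)` into `a := rmw(x,s)` with a fresh.
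- DUP: `fence; fence` ⇝ `fence`.
- SANDWICH: `fence; β; fence; γ; fence` ⇝ `fence; β; γ; fence`, where β is a nonempty sequence of stores to some x and γ is a sequence of loads from the same x.

**THEOREM 5 (COMPLETE TABLE)** *For an unambiguous transformation of RA blocks, the following are equivalent: it is valid; it is RA-valid; it is a composition of the rules above, up to renaming of registers. If the source has no fences, SWAP, MERGE and INTRO suffice.*

We prove this in §C.

## 5 Limits of Tables and Criteria

### 5.1 No Finite Table

SANDWICH has instances of every length, and this cannot be avoided. A *k-step* replaces a *window* of at most k consecutive instructions according to some valid transformation. The inputs of that transformation may be instantiated by terms, and its result is substituted into the rest of the block. It need not be unambiguous.

**THEOREM 6 (NO FINITE TABLE)** *For every k ≥ 1, some valid unambiguous transformation of RA blocks is not a composition of k-steps. This also holds within the RA fragment, with RA-valid steps.*

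*Proof.* Let n = k + 1 and let c₁,…,cₙ be distinct constants. Let S be

  `fence; store(x,c₁); …; store(x,cₙ); fence; a := load(x); fence; result a`

and let T be S without its middle fence. Then S ⇝ T is valid by SANDWICH.

Let U be any block such that S ⇝ U and U ⇝ T are valid. By Theorem 2, the writes of U write a subsequence of c₁,…,cₙ to x. Its result is either cₙ or the register of a load ℓ that follows all the writes. A context of T can read each cᵢ and can make the result a fresh value. So U has all n writes w₁,…,wₙ and returns reg(ℓ).

Obtain U⁻ from U by deleting the other loads and turning updates into stores. By Theorem 1, U⁻ ⇝ U is valid, so U⁻ ⇝ T is valid and unambiguous. Condition SC for (w₁,wₙ) shows that *U has no SC fence between w₁ and wₙ*.

Call U *fenced* if it has an SC fence between wₙ and ℓ. The block S is fenced and T is not. So it suffices to show that a k-step U ⇝ U′ in a derivation of S ⇝ T preserves this property.

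If the window starts at or before w₁, it ends before wₙ. The last write, the fence and the returned load all survive, so U′ is fenced.

Otherwise U and U′ share their prefix before w₁, which consists of fences and unused loads. Delete it from both to obtain V and V′, and replace its registers by a constant in the window's inputs. The same step shows that V ⇝ V′ is valid, and hence so is the unambiguous transformation V⁻ ⇝ V′. By SC for (`in`,ℓ), the block V′ has an SC fence before its returned load. That fence is not between w₁ and wₙ, so U′ is fenced. □

### 5.2 Ambiguous Transformations

When values repeat, a source can imitate its target in different ways in different executions.

**THEOREM 7 (HARDNESS)** *For arbitrary transformations, validity and RA-validity are coNP-hard, even for blocks of acquire loads and release stores on one variable.*

We prove this in §D. Thus unambiguity cannot simply be dropped from Corollary 3 unless P = NP.

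## 6 Related Work

The closest work is that of Dodds, Batty and Gotsman [6], from which we take the problem. We also follow their method of proving completeness by building a context around one execution. Their theory covers branching, non-atomics and ambiguous transformations, which our classification does not. On unambiguous straight-line code, we replace their quantification over contexts by a syntactic test, and we add relaxed accesses and one-sided fences.

Vafeiadis et al. [18] and Lahav et al. [12] prove tables of C11 transformations sound. Dvir, Kammar and Lahav [7] validate many RA transformations through an adequate denotational semantics. Our first four rules are of the kinds found in these works. Kater [9] proves transformations sound by language inclusion. Chakraborty and Vafeiadis [4] validate compiler passes by matching source and target accesses, an idea close to our foldings. Sound fence eliminations for TSO appear in [19], and sound theories for non-atomic accesses in [14, 15, 16].

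Aho and Ullman [2] give a complete set of transformations for sequential straight-line programs with uninterpreted operators. Theorem 5 is a concurrent counterpart. The idea of identifying pairs of accesses whose order must be kept goes back to Shasha and Snir [17], and building litmus tests from cycles to Alglave et al. [3].

Other work asks different questions: whether transformations explain a memory model [11], and whether their safety transfers between models [8]. Reachability in whole RA programs with loops is undecidable [1], even without updates [5].

## 7 Conclusions

For unambiguous straight-line code with uninterpreted computation, validity in our model reduces to one folding and five conditions on pairs of accesses. In the RA fragment, rules of the familiar kinds need one further scheme to be complete, and no finite set of rules can replace it. We leave open a rule table for relaxed code, and exact criteria for non-atomic and sequentially consistent accesses.

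## References

1. P. A. Abdulla, J. Arora, M. F. Atig, S. Krishna. Verification of programs under the release-acquire semantics. PLDI 2019.
2. A. V. Aho, J. D. Ullman. Optimization of straight line programs. SIAM J. Comput., 1972.
3. J. Alglave, L. Maranget, S. Sarkar, P. Sewell. Fences in weak memory models. CAV 2010.
4. S. Chakraborty, V. Vafeiadis. Validating optimizations of concurrent C/C++ programs. CGO 2016.
5. G. K. Conrado, A. Pavlogiannis. On the decidability of verification under release/acquire. arXiv:2604.13683.
6. M. Dodds, M. Batty, A. Gotsman. Compositional verification of compiler optimisations on relaxed memory. ESOP 2018. arXiv:1802.05918.
7. Y. Dvir, O. Kammar, O. Lahav. A denotational approach to release/acquire concurrency. ESOP 2024.
8. A. Gopalakrishnan, C. Verbrugge, M. Batty. Memory consistency and program transformations. arXiv:2409.12013.
9. M. Kokologiannakis, O. Lahav, V. Vafeiadis. Kater: automating weak memory model metatheory and consistency checking. POPL 2023.
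10. O. Lahav, N. Giannarakis, V. Vafeiadis. Taming release-acquire consistency. POPL 2016.
11. O. Lahav, V. Vafeiadis. Explaining relaxed memory models with program transformations. FM 2016.
12. O. Lahav, V. Vafeiadis, J. Kang, C.-K. Hur, D. Dreyer. Repairing sequential consistency in C/C++11. PLDI 2017.
13. R. Margalit, O. Lahav. Verifying observational robustness against a C11-style memory model. POPL 2021.
14. R. Morisset, P. Pawan, F. Zappa Nardelli. Compiler testing via a theory of sound optimisations in the C11/C++11 memory model. PLDI 2013.
15. D. Poetzl, D. Kroening. Formalizing and checking thread refinement for data-race-free execution models. arXiv:1510.07171.
16. J. Ševčík. Safe optimisations for shared-memory concurrent programs. PLDI 2011.
17. D. Shasha, M. Snir. Efficient and correct execution of parallel programs that share memory. TOPLAS, 1988.
18. V. Vafeiadis, T. Balabonski, S. Chakraborty, R. Morisset, F. Zappa Nardelli. Common compiler optimisations are invalid in the C11 memory model and what we can do about it. POPL 2015.
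19. V. Vafeiadis, F. Zappa Nardelli. Verifying fence elimination optimisations. SAS 2011.

## A Proof of Theorem 1 (adequacy)

Fix an order-preserving folding. An SC fence F of S is *anchored* if some SC fence of T follows the image of every access before F and precedes the image of every access after F. Let φF be the first such fence. This extension of φ is monotone on anchored fences.

### A.1 The anchored case

**LEMMA 8** *If every SC fence of S is anchored, then S ⇝ T is valid.*

*Proof.* Let X be a consistent execution of C(T). We may assume that it executes the hole. Extend φ by the identity on context actions. For a write w of X, let w′ be the last write of its fibre.

Build X′ by replacing the actions of T with those of S. Give each register a the value that θ(a) has in X, and define the relations as follows.

- In mo, replace each write by the writes of its fibre, consecutively and in program order.
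- A forwarded read reads from the write it is forwarded from. Any other read r reads from w′, where w rf φr in X.
- Order SC fences by their images, breaking ties by program order.

By (F1)–(F3), values agree along rf and the outcome is unchanged. ATOMICITY holds for forwarded updates by construction. Any other update is the first write of its fibre and its image is an update, so ATOMICITY is inherited from X.

We write τ′ for ranks in X′, and use two facts.

**(R)** *If a and b access one variable, φa ≠ φb and τ(φa) ≤ τ(φb), then τ′(a) ≤ τ′(b).* Let w be φa if that is a write, and otherwise the write it reads. Then τ′(a) ≤ τ′(w′) + ½. The access b is either a write after w′, or a load reading from w′ or a later write. So τ′(b) ≥ τ′(w′) + ½. Within one fibre, τ′ is nondecreasing in program order by construction.

**(C)** *If w rf⁺ r in X′ and φw ≠ φr, then φw rf⁺ φr in X. Moreover w exports if it is in S, and r imports if it is in S.* This holds because a chain enters a fibre only at an external read and leaves only from the last write. Inside a fibre it skips no write, and all its intermediate actions are updates.

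*ACYCLICITY.* Edges of sb ∪ rf ∪ sc between actions of S go forwards, by monotonicity of φ. So a cycle contains context actions. Take a maximal stretch of the cycle inside S, from c₁ to c₂, between context actions a and b.

If the stretch is entered or left by sb, then X has a path from a to b, since a precedes the whole hole or b follows it. Otherwise c₁ is an external read or an SC fence, and c₂ is the last write of a fibre or an SC fence. Then φc₁ ≤ φc₂ by DEP or anchoring, and again X has such a path. So X would have a cycle.

*COHERENCE.* First observe that an sb, sw or sc edge of X′ between context actions lies in hb of X. For an sw edge this follows from (C), unless both witnesses are in S, in which case its endpoints are related by sb.

Now let a hb b in X′, with a and b on one variable, and fix a path from a to b. It suffices to prove τ(φa) ≤ τ(φb). For then either (R) applies, or a and b share a fibre and a < b by ACYCLICITY. In particular, it suffices to prove φa hb? φb in X.

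If the path avoids S, we are done. Otherwise let c₁ and c₂ be its first and last actions in S, so that c₁ ≤ c₂. Define an *entry point* in the padded T by the first case that applies.

1. If a = c₁, it is φa.
2. If the edge into c₁ comes from an action sb-before the hole, it is `in`.
3. If that edge is in sc, it is φc₁.
4. Otherwise the edge is p sw c₁, with witnesses w₀ and r. Since case 2 fails, w₀ is a context action. Either r is an importing read of S and we put e = r, or r precedes the hole and we put e = `in`. In both cases α(e) ≤ c₁. By ACQ for (e,`out`), the point α(φe) is an instruction of T, and by (C) we have p sw α(φe) in X. The entry point is α(φe).

Define the *exit point* dually. In the four cases it is φb, `out`, φc₂ or ρ(φf). In case 4 the edge is c₂ sw q, its read witness r₀ is a context action, f is an exporting write or `out`, and c₂ ≤ ρ(f). Here REL for (`in`,f) shows that ρ(φf) is an instruction of T.

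If the entry point is no later than the exit point, then φa hb? φb in X. We go through the combinations.

- *Case 2 at either end.* The points are in order trivially.
- *Entry 3.* The points are in order by anchoring. For exit 4, note that φf follows the release fence φc₁, so φc₁ ≤ ρ(φf). Exit 3 is dual.
- *Entry 1, exit 1.* Monotonicity gives φa ≤ φb.
- *Entry 4, exit 1.* If e and b have different variables, ACQ gives α(φe) < φb. Otherwise w₀ is on the variable of a, and a hb? w₀ in X. So τ(a) ≤ τ(w₀) < τ(φe) ≤ τ(φb).
- *Entry 1, exit 4.* If a and f have different variables, use REL. Otherwise τ(φa) ≤ τ(φf) < τ(r₀) ≤ τ(b).
- *Entry 4, exit 4.* Here α(e) ≤ ρ(f). If φe ≠ φf, use CUM. Otherwise w₀ rf⁺ φe rf⁺ r₀ in X, so p sw q and a hb b. □

### A.2 The sandwich rule

**LEMMA 9** *Let β consist of stores to x, at least one, and non-SC fences. Let γ consist of loads from x and non-SC fences. For SC fences F₁, F and F₂, the transformation F₁; β; F; γ; F₂ ⇝ F₁; β; γ; F₂ is valid.*

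*Proof.* Take a consistent execution X with the target in the hole, and let u be the last store of β. Consider the SC fences from F₁ up to but excluding F₂ in the order sc. Let G be the last of them that happens before an access to x of rank below τ(u), or F₁ if none does. Let G⁺ be the sc-successor of G. Add F to the execution, between G and G⁺ in sc.

Since β has no reads, a path entering β can be routed through F₁, and so can an sw edge into F. Since γ has no writes, a path leaving γ can be routed through F₂, and so can an sw edge out of F. A cycle through F would therefore give a path from G⁺ to G in X. So ACYCLICITY holds.

For the same reason, consider a new pair a hb b of accesses to one variable. Either a is in β or a hb G in X, and either b is in γ or G⁺ hb b in X. Two of the four combinations were already related in X. The other two are as follows.

- *a is in β and G⁺ hb b.* The pair is new, so G⁺ ≠ F₂. By the choice of G, we have τ(b) ≥ τ(u) ≥ τ(a).
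- *a hb G and b is in γ.* The pair is new, so G ≠ F₁. Hence G hb b₀ for an access b₀ to x with τ(b₀) < τ(u). Then τ(a) ≤ τ(b₀) < τ(u) ≤ τ(b).

So COHERENCE holds. ATOMICITY and the outcome are unaffected. □

### A.3 Reduction to the anchored case

Call a target *trimmed* if all its accesses are used, and an access is a read exactly when its fibre begins with a read.

**LEMMA 10** *There is a trimmed block T\* with an order-preserving folding from S in which every SC fence is anchored. The block T arises from T\* by steps of four kinds: Lemma 9, forwarding a store to an adjacent load, inserting an unused load, and turning a store into an update whose register is unused. If T is RA, so are all these blocks.*

*Proof.* First delete the unused loads of T. Turn each update whose fibre has no external read into a store with the same release annotation. The block is now trimmed, and the folding is still order-preserving.

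Suppose some SC fence of S is not anchored, and let F be the *last* such fence. Let u = φe₀ be the last image of an access e₀ before F. Let v = φf₀ be the first image of an access f₀ after F. No SC fence lies after u and before v. By SC, the accesses e₀ and f₀ share a variable x, so u ≤ v.

By SC for (`in`,f₀) and (e₀,`out`), there are SC fences before v and after u. So T has consecutive SC fences with F₁ < u ≤ v < F₂. Consider the source accesses whose images lie between F₁ and F₂.

- If such an access e precedes F, then SC for (e,f₀) shows that e is on x and does not import.
- If such an access f follows F, then SC for (e₀,f) shows that f is on x and does not export. No such f is a write, because the last write of its fibre would export.

Since T is trimmed, its accesses after F₁ up to u are stores to x. Its accesses strictly between u and F₂ are loads from x.

Form T′ by inserting an SC fence directly after u. If u = v, the part of u's fibre after F consists of loads. In that case also insert an acquire load d of x directly after the new fence, map those loads to d, and recompute the terms by (F1)–(F3). The register of d is not used too early, since all source writes after F have images after F₂. The block T arises from T′ by Lemma 9, followed by forwarding u to d if d is present.

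We check that the new folding is order-preserving. Inserting a fence falsifies no conclusion of the table. Only the remapped loads change their image or begin to import. In the role of f they occur only in ACQ and SC, and moving their image later preserves both conclusions.

Now let e be a remapped load and let e < f. If the image of f follows F₂, all five conclusions hold. Otherwise f is a load of x, so only SC could apply. But an SC fence between e and f would be later than F, hence anchored, and its image would lie strictly between F₁ and F₂ in T. There is no such fence.

The block T′ is trimmed, F is now anchored, and anchored fences remain so. Repeat until all are anchored. □

Lemma 8 now shows that S ⇝ T\* is valid. The first kind of step in Lemma 10 is valid by Lemma 9. The other three are fence-free transformations with evident order-preserving foldings, so Lemma 8 covers them. Theorem 1 follows by transitivity.

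## B Proof of Theorem 2 (completeness)

Let S ⇝ T be valid and unambiguous. Interpret values as ground terms, with inputs treated as constants and with a supply of fresh constants that includes 0. Choose a fresh constant c(t) for each access t of T. For a term s over the registers of T, let ⟦s⟧ be s with each reg(t) replaced by c(t). This map is injective.

Each context below has a target execution in which each component s of T's result has value ⟦s⟧. On each variable x, the context writes only pairwise distinct constants. Each of these is either c(t) for an access t to x, or a further fresh constant. Let Y be a consistent source execution with the same outcome. By (U1) and (U2) we have:

**(V)** *In Y, each register a of S has value ⟦θ(a)⟧, and all writes to a variable have distinct values.*

All test instructions are RA.

### B.1 Extracting the folding

Run the hole in parallel with one other thread. For each access t of T, in order, this thread updates t's variable to c(t). It then updates each variable of S or T to a fresh final constant. After both threads finish, the context loads each of these variables.

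For the target, take the interleaved execution in which the update for t runs just before t and the final updates run last. Let Y be a source execution with the same outcome. Condition (F3) follows from (V).

Fix x. Let t₁,…,tₘ be the accesses of T to x, and k₁,…,kₘ₊₁ the context's updates of x. In Y these updates are in mo order. The update k₁ directly follows the initial store, since it reads 0. The update kₘ₊₁ is mo-last, since the final load reads it. By (V), no source read returns 0 or the final constant. So every source access e to x satisfies τ(kᵢ) < τ(e) < τ(kᵢ₊₁) for a unique i. Put φe = tᵢ. This map is monotone by COHERENCE.

If tᵢ is a load, then kᵢ₊₁ reads c(tᵢ). It therefore reads from kᵢ, and the fibre has no write. If tᵢ is a write, then kᵢ₊₁ reads ⟦term(tᵢ)⟧, which is not c(tᵢ). Its immediate mo-predecessor is then the last write of the fibre, and has that value. This proves (F1).

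By the three axioms, a read in the fibre reads from the last earlier write of the fibre, or from kᵢ if there is none. With (V), this gives (F2).

### B.2 The five tests

From now on S and T are padded. We add the register of `in` to both results and let `out` store a fresh constant. The padded transformation is still valid and unambiguous.

Suppose that a pair e < f, with images u and v, violates a row of the table. Let val(t) be ⟦term(t)⟧ for a write t, and c(t) for a load t. Let p be the last used access before u on u's variable. If there is none, p is the initial store and val(p) = 0.

The tests use the following instructions. An expected value is part of the outcome being tested.

- put(t) stores c(t) to t's variable.
- get loads v's variable, expecting val(v).
- old loads u's variable, expecting val(p).
- new stores a fresh constant to v's variable. It comes with an *observer* thread, which loads that variable twice and expects val(v) and then this constant.
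- set(z) stores a fresh constant to a fresh variable z, and miss(z) loads z, expecting 0.

The hole forms one thread, and the following threads run in parallel with it.

| Violated row | Threads |
|---|---|
| DEP | get; put(u) |
| ACQ | new; put(u) |
| REL | get; old |
| CUM | set(z); put(u) ∥ get; miss(z) |
| SC | A; G; B, where G is an SC fence |

In the last test, A and B are chosen as follows.

- If f exports, A is set(z) and we add the thread get; miss(z). Otherwise A is new.
- If e imports, B is miss(y) and we add the thread set(y); put(u). Otherwise B is old.

By the premise of SC, new and old have different variables when both occur.

If old occurs, call the unused loads of u's variable between p and u *idle*. For every read t of T that is not idle and whose put has not yet appeared, add put(t) as a thread of its own.

### B.3 The target has the outcome

Let M(t) be t if t is a write, and put(t) if t is a load. Define an execution as follows.

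- Each read t that is not idle reads from put(t). Idle loads and old read from M(p). The load get reads from v. The observer reads from M(v) and then from new. Each miss reads from the initial store.
- On each variable, mo begins with the initial store and then follows T. For each access t it lists put(t), if present, and then t, if t writes. The store new comes directly after M(v).
- Schedule T in program order. Run get just after v, and put(t) just before t, preceded by any set or new in its thread. Run A; G just before u. Run old, the misses and the observer last. Let sc follow this schedule.

ATOMICITY is immediate. The schedule contains sb ∪ rf ∪ sc, where the DEP test uses v < u. So ACYCLICITY holds.

Call the initial stores, the actions of T, the puts and get the *main* actions. On each variable their ranks are nondecreasing along the schedule, so they satisfy COHERENCE among themselves.

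Only initial stores happen before new or a set. The load old and the misses happen before nothing, and the observer's first load happens before only its second.

The load old and the observer's loads may receive sw edges through the writes they read. An access a on the same variable that reaches one of them through such an edge satisfies a hb? w, where w is the edge's write witness. Since w has lower rank than the load, this causes no violation unless (a,w) is one. It therefore remains to check three claims.

1. If new happens before a main action on v's variable, that action is an access of T after v.
2. If an access to u's variable happens before or equals the instruction preceding old, it is the initial store, an access of T before u, or the put of such an access.
3. No set(z) happens before miss(z), and likewise for y.

There is nothing to check for DEP.

*ACQ.* Here v < α(u). The main actions that new happens before are put(u), which is on another variable, and the actions of T from α(u) onwards. This gives claim 1.

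*REL.* Here ρ(v) < u. Apart from initial stores, get is preceded in hb only by put(v), by actions of T up to ρ(v), and by their puts. Both get and put(v) are on another variable. This gives claim 2.

*CUM.* Here u ≠ v and ρ(v) < α(u). A path from put(u) enters T no earlier than α(u), and a path to get leaves T no later than ρ(v). There is no direct sw edge, since u ≠ v. This gives claim 3.

*SC.* No SC fence lies after u and before v. Apart from initial stores, G is preceded in hb only by A, by actions of T before u, and by their puts. This gives claim 2, and claim 3 for y. The fence G is followed only by B and by the actions of T from the first SC fence after u onwards. All these actions of T come after v, so none happens before get. This gives claim 1, and claim 3 for z.

So the execution is consistent. Its result has the required value, because idle registers occur in no term.

### B.4 The source does not have the outcome

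Suppose that a consistent source execution Y has the same outcome. By (V) and (F2), each external read r reads from put(φr), and each forwarded read reads from the write it is forwarded from. For a used access t, let W(t) be the last write of its fibre, or put(t) if there is none. This is the only write of val(t) to that variable. We obtain four facts.

(a) If e imports, then put(u) rf⁺ e.

(b) If f exports and get occurs, then f rf⁺ get.

(c) If old occurs, then τ(old) < τ(e). To see this, let w be the write that old reads, which is W(p) or the initial store. The fibre of p precedes e, so τ(e) ≥ τ(w). The access e is neither w nor a load reading from w. Hence τ(e) ≥ τ(w) + 1.

(d) If new occurs, then τ(f) < τ(new). Indeed τ(f) ≤ τ(W(v)) + ½, and the observer forces W(v) before new in mo.

Each test now gives a contradiction.

- *DEP.* By (a) and (b), there is a cycle put(u) rf⁺ e sb f rf⁺ get sb put(u).
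- *ACQ.* We have new sb put(u) sw α(e) sb f, contrary to (d).
- *REL.* We have e sb ρ(f) sw get sb old, contrary to (c).
- *CUM.* We have put(u) sw α(e) and ρ(f) sw get, with α(e) ≤ ρ(f). So set(z) hb miss(z).
- *SC.* Let F be an SC fence between e and f. If F sc G, then set(y) hb miss(y) when e imports, and e hb old otherwise. If G sc F, then set(z) hb miss(z) when f exports, and new hb f otherwise.

This contradicts validity, so the folding is order-preserving.

### B.5 Release-acquire contexts

The only context instructions above that are not RA are `in` and `out`. The arguments of §B.2–B.4 hold for any annotations on these two.

Let S and T be RA. A violation of ACQ or CUM with e = `in`, or of REL or CUM with f = `out`, requires a fence between e and f. That fence is SC, so the pair also violates SC. All other violations are independent of the annotations on `in` and `out`. So if there is a violation, there is one that persists when `in` is acquire and `out` is release. Its test is then an RA context. □

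## C Proof of Theorem 5 (complete table)

Each rule has an evident order-preserving folding, so derivable transformations are valid by Theorem 1. Valid transformations are RA-valid.

Conversely, let S ⇝ T be RA-valid and unambiguous. Theorem 2 gives an order-preserving folding. The steps of Lemma 10 are instances of SANDWICH, MERGE and INTRO, and SANDWICH arises only if S has a fence. So we may assume that T is trimmed and that all fences of S are anchored.

An *inversion* is a pair of instructions i < j of S with φj < φi. It involves no fence, and its two variables differ. We claim:

**(I)** *In every inversion (i,j), φi is a store and j is a load.*

If φi were a read, its fibre would begin with an importing acquire read, and ACQ would give φi < φj. If j were a write, the last write of its fibre would be an exporting release write, and REL would give φi < φj.

We now rewrite S, maintaining the folding, trimmedness and (I).

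If two adjacent instructions have the same image, apply MERGE or DUP. The merged instruction is legal: an update writing its own register would come from a source write that violates (U2). The two instructions take part in the same inversions, and two loads merge to a load, so (I) is maintained.

Otherwise, suppose φ is not strictly increasing. We find an adjacent inversion (i,j) in which i is a store.

- If no read is mapped to a store, any adjacent inversion will do, by (I).
- Otherwise let f be the first read mapped to a store. By trimmedness, its fibre has an earlier member e. From e to f, the sequence of images returns to its starting value, and consecutive images differ. So there is an adjacent inversion (i,j) with i < f. By (I), φi is a store, and by the choice of f, so is i.

Apply SWAP to (i,j). This removes one inversion and creates none.

Each step shortens S, or keeps its length and reduces the number of inversions. So we reach a strictly increasing φ. Then all fibres of accesses are singletons. By trimmedness and (F1)–(F3), S is now T with some fences omitted, up to renaming. INTRO supplies those fences. □

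## D Proof of Theorem 7 (hardness)

We reduce from the tautology problem for a formula D₁ ∨ … ∨ Dₘ. Each Dⱼ is a conjunction of literals over distinct variables among z₁,…,zₙ. Let p₁,…,pₙ, junk and end be distinct constants, and let h be a function symbol. Let B consist of the segments

  `store(x,pᵢ); aᵢ := load(x); bᵢ := load(x)`  for i = 1,…,n,

followed by `store(x,h(a₁,b₁,…,aₙ,bₙ))`. Let Bⱼ be a copy of B with fresh registers and the following additions.

- If zᵢ occurs in Dⱼ, insert `store(x,junk)` just before the load into aᵢ.
- If ¬zᵢ occurs in Dⱼ, insert `store(x,aᵢ)` just after that load.

Put S = B₁; …; Bₘ; `store(x,end)` and T = B; `store(x,end)`, both RA and with empty results.

*A tautology gives a valid transformation.* Take a consistent execution X of C(T). Let wᵢ be the block's store of pᵢ, let rᵢ be its load into aᵢ, and let mᵢ be the write that rᵢ reads. Make zᵢ false exactly when wᵢ rf⁺ rᵢ, and choose a true Dⱼ. We add the extra stores of Bⱼ one at a time. They affect disjoint intervals of mo.

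Suppose zᵢ occurs in Dⱼ. Some write after wᵢ and no later than mᵢ in mo is a store, since otherwise wᵢ rf⁺ rᵢ. Put the junk store directly before it. Nothing reads the new store, and its rank lies between those of its sb-neighbours wᵢ and rᵢ. So the execution remains consistent.

Suppose ¬zᵢ occurs in Dⱼ. Put the new store w directly after mᵢ, and redirect to w every reader of mᵢ except rᵢ. Values and ATOMICITY are preserved. No redirected reader has a path to rᵢ, because such a path could be routed through wᵢ or mᵢ, and both have paths to that reader. This gives ACYCLICITY, and it shows that the old hb pairs remain coherent.

The new sw edges start at w. Their endpoints already synchronised with wᵢ and with every release point that synchronises with rᵢ. So each new hb pair ends at w, or starts at rᵢ or w. A predecessor of w on x has rank at most that of rᵢ. A successor of rᵢ or w on x, other than w itself, had rank above τ(mᵢ) and is not rᵢ. Its rank is therefore now above τ(w). So COHERENCE holds.

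Finally, add the other copies, letting each of their loads read the preceding store. Place the writes of earlier copies directly before w₁ in mo, and those of later copies directly before the block's final store. These actions are joined to the rest only by sb, and their ranks agree with it. We obtain a consistent execution of C(S) with the same outcome.

*A falsifying assignment gives an RA counterexample.* Use ground terms as values, with fresh constants 1, cᵢ and dᵢ. The hole's thread first executes `store(y,1)`. One thread loads x, expecting h(c₁,d₁,…,cₙ,dₙ). For each i there is one more thread.

- If zᵢ is false, it updates x from pᵢ to cᵢ, and then from cᵢ to dᵢ.
- If zᵢ is true, it stores cᵢ to x, updates x from cᵢ to dᵢ, and loads y expecting 0.

The target has this outcome. Run the two writes of thread i just before the loads into aᵢ and bᵢ respectively. The loads of y may read 0, because no other thread synchronises with theirs.

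In a source execution with this outcome, some Bⱼ reads cᵢ and dᵢ for all i. These values come from the context, since the only source store that such a load could read is the latest preceding one, which has a different value. Take a false literal of Dⱼ.

If the literal is zᵢ, the junk store precedes the update to cᵢ in mo. That update reads a source store of pᵢ, which must lie after the junk store in mo. This store then follows the load into aᵢ in program order, yet precedes the write which that load reads. This violates COHERENCE.

If the literal is ¬zᵢ, the store of aᵢ lies in mo between the context's writes of cᵢ and dᵢ. So the update to dᵢ reads cᵢ from a source store. Then `store(y,1)` happens before that thread's load of y, which therefore cannot read 0.

So the transformation is valid if the formula is a tautology, and is not even RA-valid otherwise. □
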